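# Robust Stabilization of Multivariable Interval Systems by Dynamic State Feedback Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a continuous-time system $\dot x=Fx+Gu$ in which $G$ is known, the whole state is measured, and the entries of $F$ vary independently in rational intervals, some of which are single points. We prove that no algorithm decides whether one linear time-invariant controller, of any finite order, stabilizes the entire family. This holds with three inputs and a fixed state dimension, and also when only the vertex systems have to be stabilized. Hence the controller order has no computable bound, and the synthesis problem for interval polynomial matrices is undecidable already in degree one. With a larger fixed number of inputs, the optimal margin, measured by stretching all intervals from their lower endpoints, cannot be approximated within any factor.

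**Keywords:** Robust Stabilization, Interval Matrices, Polynomial Matrices, State Feedback, Undecidability.

## 1 Introduction

Two questions can be asked about a plant with interval coefficients: whether a given controller stabilizes every member, and whether any controller does. The first has a complete answer. Kharitonov [1] reduced an interval polynomial to four vertices, and Chapellat and Bhattacharyya [2] reduced a scalar feedback loop to 32 segments. Matrix versions are due to Kokame and Mori [3] and to Kamal and Dahleh [4]. Wang, Wang, Yu and Liu [5] considered
$$
\mathcal M(s)=\mathcal B(s)A(s)+\mathcal D(s)C(s), \tag{1}
$$
where $\mathcal B,\mathcal D$ are $n\times n$ interval polynomial matrices and the controller $(A,C)$ is fixed. They showed that finitely many $n$-parameter subfamilies decide stability.

Much less is known about the second question. For uncertainty of rank one, which includes scalar interval plants, Rantzer and Megretski [6] gave a convex parameterization of the robustly stabilizing controllers. On the negative side, stability of interval matrices is NP-hard [7]; see also the survey [8]. Static output feedback stabilization was recently shown to be NP-hard [9, 10] and complete for the existential theory of the reals [11]. These problems are nevertheless decidable by Tarski's procedure [12], as is robust stabilization by a controller of prescribed order.

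For unrestricted order, the closest result is that of Blondel and Gevers [13]. They proved that simultaneous stabilizability of three plants cannot be expressed by a finite combination of rational operations and sign tests. Their theorem does not exclude an algorithm, and it does not concern interval families.

We answer the second question for the simplest matrix families of type (1), namely
$$
\dot x=Fx+Gu,\qquad F_0\le F\le F_0+r\Pi . \tag{2}
$$
The inequalities are entrywise, $F_0$ and $G$ are rational, and the $0$–$1$ matrix $\Pi$ marks the uncertain entries. The feedback $u=-A(s)C(s)^{-1}x$ gives
$$
M(s)=GA(s)+(sI-F)C(s). \tag{3}
$$
Theorem 1 encodes any recursively enumerable set in the stabilizability of (2), with $r=1$ and three inputs. Theorem 2, which uses more inputs, shows that no algorithm separates the systems that are stabilizable for every $r$ from those that are not stabilizable for $r=1$.

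The model (2) leaves little room for such an encoding. Each parameter occurs in one entry only, all combinations of parameter values must be stabilized, and no signal is hidden from the controller. We use a high-gain loop that imposes an algebraic equation on the controller at a chosen vertex and adds damping elsewhere in the box.

Section 2 translates Diophantine equations into equations between holomorphic functions. Section 3 builds the interval systems and proves the theorems. Section 4 illustrates the mechanism, Section 5 discusses the scope of the results, and Section 6 concludes.

## 2 Preliminaries

**Definition 2.1** A square polynomial matrix is *stable* if its determinant has no zero in $\operatorname{Re}s\ge0$. A *controller* is a pair $(A,C)$ of real polynomial matrices, of any degree. It *stabilizes* $F$ if (3) is stable. It is *proper* if $\det C\not\equiv0$ and $AC^{-1}$ is proper. Stabilization by a proper controller is equivalent to the usual stabilization by finite-dimensional linear dynamic state feedback.

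**Definition 2.2** The family (2) is *stabilizable* if one proper controller stabilizes all its members. The *optimal margin* $r^*$ is the supremum of the $r$ for which this is so. A *vertex* is a member whose entries are all endpoints of their intervals.

We write
$$
z=\frac{s-1}{s+1},\qquad \varphi=\frac1{s+1}=\frac{1-z}2,\qquad \psi=\varphi^2,
$$
and regard functions of $s$ as functions of $z$. The proper stable transfer functions form the ring $\mathcal R$ of real rational functions without poles in $|z|\le1$. A holomorphic function is *real* if it is real on the real axis. Vectors carry the maximum norm.

Three classical results are needed.

* **Davis–Putnam–Robinson–Matiyasevich theorem** [14]. Every recursively enumerable set of positive integers is the set of first coordinates of the integer zeros of a polynomial with integer coefficients.
* **Schottky's theorem**, in the form of Ahlfors [15]. If $f$ is holomorphic in the unit disc and omits $0$ and $1$, then $\log|f(z)|\le\frac{1+|z|}{1-|z|}(7+\log^+|f(0)|)$.
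* **The modular function** [16]. There is a real holomorphic function $\lambda(t)=16t-128t^2+\cdots$ on $|t|<1$ such that $\alpha\mapsto\lambda(e^{-\alpha})$ is a covering of $\mathbb C\setminus\{0,1\}$ by the half-plane $\operatorname{Re}\alpha>0$. It maps $(0,\infty)$ decreasingly onto $(0,1)$.

**Lemma 1** Let $f$ be holomorphic in the unit disc, omit $0$ and $1$, and satisfy $0<f(0)<1$. Then
$$
|f(z)|\le \exp\Big(\frac{28}{1-|z|}\Big)\,f(0)^{(1-|z|)/4}.
$$

**Proof.** Fix $z$. By Schottky's theorem, $28/(1-|z|)-\log|f|$ is a nonnegative harmonic function on the disc of radius $(1+|z|)/2$. By Harnack's inequality, its value at $z$ is at least $(1-|z|)/4$ times its value at $0$. ∎

**Lemma 2** Let $\alpha,\beta$ be real holomorphic functions with positive real part in the unit disc, and put
$$
D=2\alpha(0)-\alpha(1/3)+4\beta(1/3)-2\beta(0).
$$
Then $D\ge0$, and $|\alpha-\alpha(0)s|+|\beta-\beta(0)/s|=O(D)$ on $|z|\le1/2$, with an absolute constant.

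**Proof.** Pairing conjugate points in the Herglotz formula gives $\alpha=\int k_t\,d\mu_\alpha(t)$ and $\beta=\int k_t\,d\mu_\beta(t)$. Here $\mu_\alpha,\mu_\beta$ are positive measures on $[0,1]$, and $k_t=s/(ts^2+1-t)$. The kernel equals $1$ at $z=0$ and $2/(1+3t)$ at $z=1/3$. Therefore
$$
D=\int\frac{6t}{1+3t}\,d\mu_\alpha+\int\frac{6(1-t)}{1+3t}\,d\mu_\beta .
$$
On $|z|\le1/2$ we have $k_t-s=O(t)$ and $k_t-1/s=O(1-t)$. Integrating these bounds proves the claim. ∎

**Definition 2.3** Let $\Phi(z,\theta,\chi)=0$ be a finite system of polynomial equations with rational coefficients, with a parameter $\theta$ and a vector $\chi$ of unknowns. For $0<\delta\le1/10$, a *$\delta$-solution* is a real holomorphic vector $\chi(z)$ on $|z|<1-\delta$ such that
$$
|\Phi(z,\theta,\chi(z))|\le e^{-1/\delta}\quad(|z|<1-\delta),\qquad |\chi(z)|\le\exp(\delta^{-4})\quad(|z|\le1/2).
$$

The next lemma draws on three earlier ideas. Reading integers as values of functions at a point goes back to Denef [17]. Obtaining approximate integers from a periodic function goes back to Richardson [18]. The modular covering is an established tool in simultaneous stabilization [19, 20].

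**Lemma 3** For every recursively enumerable set $\mathcal S$ of positive integers there are a system $\Phi$ and a number $\delta_0>0$ with the following properties. Let $\nu$ be a positive integer and $\theta=1/\nu$.

(i) If $\nu\in\mathcal S$, then $\Phi=0$ has an exact solution with entries in $\mathcal R$.

(ii) If $\Phi=0$ has a $\delta$-solution for some $\delta\le\delta_0$, then $\nu\in\mathcal S$.

**Proof.** Let $P(m_1,\dots,m_k)$ represent $\mathcal S$, and set
$$
P_\theta(m)=P(m)^2+4m_1^2(\theta m_1-1)^2 .
$$
If $\nu\in\mathcal S$, then $P_\theta$ has an integer zero. Conversely, suppose $P_\theta(m)<1$ at an integer point. Then $P(m)=0$, so $m_1\in\mathcal S$, and $m_1|m_1-\nu|<\nu/2$ forces $m_1=\nu$. Let $b$ be the degree of $P_\theta$ in $m$.

For $j=0,\dots,k+1$ take unknowns $f_j,g_j,\ell_j,v_j,v_j',v_j''$ and the equations
$$
v_jf_jg_j(1-f_j)(1-g_j)=1,\qquad v_j'(1+zv_j+z^2v_j'')=1, \tag{4}
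$$
$$
f_j=g_j\big(1-z(1+4z^2)\ell_j\big). \tag{5}
$$
Write $\mu=\ell_{k+1}-\ell_0$, and let $\eta>0$ be a small rational number, fixed below. At $z=0$ require, for all $i,j$,
$$
0\le g_j\le\eta,\quad \ell_i\le2\ell_j,\quad 15\le\mu\le16,\quad
\mu^bP_\theta\Big(\frac{\ell_1-\ell_0}{\mu},\dots,\frac{\ell_k-\ell_0}{\mu}\Big)\le\frac{\mu^b}2 . \tag{6}
$$
At $z=1/3$ require
$$
16^3f_j\le g_j^4(1+3g_j). \tag{7}
$$
Each requirement "$\Psi\ge0$ at $z_0$" is written as an equation $\Psi=\omega^2+(z-z_0)\omega'$ with two new unknowns. This completes $\Phi$. If $\Psi\in\mathcal R$ satisfies the inequality, the equation is solvable in $\mathcal R$. A $\delta$-solution satisfies each inequality up to an error $e^{-1/\delta}$.

*Proof of (i).* Let $m$ be an integer zero of $P_\theta$. For a large integer $N_0$ put $N_j=N_0+m_j$ for $1\le j\le k$, and $N_{k+1}=N_0+1$. Let $L_j=5\pi N_j/4$. Dropping the index $j$, consider first
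$$
f=\lambda(e^{-Ls}),\qquad g=\lambda(e^{-L/s}).
$$
The function $L(s-1/s)$ equals $0$ at $z=0$ and $\pm2\pi iN$ at $z=\pm i/2$. So $f=g$ at these three points, and (5) defines a holomorphic $\ell$, with $\ell(0)=4L(1+O(e^{-L}))$. At $z=1/3$, with $t=e^{-L/2}$, the right side of (7) divided by the left side is $1+16t+O(t^2)$. Since $15<5\pi<16$, all of (6) and (7) hold strictly when $N_0$ is large.

Now replace each exponent $\alpha\in\{Ls,L/s\}$ by $\varepsilon+\alpha(\varrho z)+p(z)$. Here $\varepsilon>0$, $\varrho<1$, and $p$ is the real polynomial of degree at most two that interpolates $\alpha(z)-\alpha(\varrho z)$ at $0,\pm i/2$. Take $\varepsilon$ small and then $\varrho$ close to $1$. The new exponents are holomorphic near the closed disc and have positive real part on it. Their difference is unchanged at the three points, and the strict inequalities persist.

Replace the resulting $g$ and $\ell$ by Taylor polynomials of high degree, and define $f$ by (5). Then $f,g$ still omit $0,1$ on the closed disc and the inequalities still hold. The first equation in (4) defines $v\in\mathcal R$. For the second, take an integer $a>|v(0)|$ and define $v''\in\mathcal R$ by $1+zv+z^2v''=(1+v(0)z/a)^a$. The right side is invertible in $\mathcal R$.

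*Proof of (ii).* Implied constants depend only on $P$. We take $\eta$ small and then $\delta_0$ small, and again drop $j$.

By (4), $f$ and $g$ omit $0$ and $1$, and $1+zv+z^2v''$ has no zeros. The logarithm of the last function vanishes at $0$ and has real part at most $2\delta^{-4}$ on $|z|\le1/2$. Carathéodory's inequality gives $|v(0)|\le8\delta^{-4}$.

By (5) and (6), $|f(0)-g(0)|\le e^{-1/\delta}$ and $|f(0)|,|g(0)|<2\eta$. Hence (4) gives $|g(0)|\ge\delta^4/20>2e^{-1/\delta}$. It follows that $f(0),g(0)\in(0,2\eta)$.

Lift $f=\lambda(e^{-\alpha})$ and $g=\lambda(e^{-\beta})$ with $\alpha(0),\beta(0)>0$. The lifts have positive real part, and they are real by uniqueness of lifting. Put $L=\beta(0)$, which is large when $\eta$ is small. The lower bound on $g(0)$ yields
$$
\delta=O(e^{-L/4}),\qquad e^{-1/\delta}\le e^{-100L},\qquad \alpha(0)=L+O(e^{-L}).
$$
On $|z|\le1/2$, Harnack's inequality places $\operatorname{Re}\alpha$ and $\operatorname{Re}\beta$ in $[L/4,4L]$, and $\alpha',\beta'=O(L)$ there. On that disc, therefore,
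$$
f=16e^{-\alpha}(1+O(e^{-L/4})),\qquad g=16e^{-\beta}(1+O(e^{-L/4})).
$$
So (7) gives $4\beta(1/3)-\alpha(1/3)\le O(e^{-L/4})$.

Apply Lemma 2 to $\alpha((1-\delta)z)$ and $\beta((1-\delta)z)$. These differ from $\alpha,\beta$ by $O(\delta L)$ on $|z|\le1/2$. We obtain $\alpha=Ls+O(e^{-L/5})$ and $\beta=L/s+O(e^{-L/5})$ there, and (5) becomes
$$
\big(1-z(1+4z^2)\ell\big)\,e^{L(s-1/s)}=1+O(e^{-L/5}),\qquad |z|\le1/2 .
$$
Evaluation at $i/2$ shows that $4L$ is within $O(e^{-L/5})$ of $5\pi N$ for an integer $N$. Cauchy's estimate for the derivative at $0$ shows that $\ell(0)=4L+O(e^{-L/5})$.

Restore the indices and let $L$ be the least $L_j$. By (6), all $L_j\le3L$, and $N_{k+1}-N_0=1$. The integers $m_j=N_j-N_0$ are $O(L)$, and they differ from the arguments of $P_\theta$ in (6) by $O(Le^{-L/5})$. Thus $P_\theta(m)\le\frac12+O(L^be^{-L/5})<1$, and $\nu\in\mathcal S$. ∎

## 3 Undecidability of Robust Stabilization

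Fix $\mathcal S$, and take $\Phi$ and $\delta_0$ from Lemma 3. We build two interval systems. Plant I has three inputs. Plant II has more inputs, and all its intervals can be stretched.

**Elementary relations.** Let $d\ge2$ bound the degree of $\Phi$ in $\chi$. Take as initial variables a scale $\xi_1=\rho$ and the entries of $\rho\chi$. The entries of $\rho^d\Phi$ are homogeneous polynomials of degree $d$ in these variables, with coefficients in $\mathbb Q[z,\theta]$. Compute them, together with $\rho^d$ and $\rho^{d+1}$, and name every intermediate result. This gives variables $\xi_1,\dots,\xi_N$ and relations
$$
\xi_k=p\,\xi_i\ \ (p\in\mathbb Q[z,\theta]),\qquad \xi_k=\xi_i+\xi_j\ \ (i\ne j),\qquad \xi_k=\xi_i\xi_j\ \ (k\ne j). \tag{8}
$$
The equations $\rho^d\Phi=0$ are included as relations of the first kind with $p=0$. For $t\in\{d,d+1\}$, let $\xi_{j(t)}$ be the variable that holds $\rho^t$.

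**Linear forms.** Let $I=I_a\cup I_b\cup I_c$ consist of the symbols $a_j,b_j,c_j$ for $1\le j\le N$. We use signals $U_0,U_1,U_2,Y_0$ and $X_i,Y_i$ for $i\in I$. Put $V_i=U_0$ for $i\in I_a\cup I_b$, and $V_i=U_0+U_1$ for $i\in I_c$. For $S\subseteq I$ put
$$
H_S=\sum_{i\notin S}X_i+\sum_{i\in S}(V_i-X_i).
$$
The *tests* are the following pairs $(S,T)$.

| Taken | $S$ | $T$ |
|---|---|---|
| once | $\emptyset$ | $U_1$, and also $U_2$ |
| for each $j$ | $\{a_j\}$ | $U_2$ |
| for each $j$ | $\{b_j\}$, and also $\{c_j\}$ | $U_1$ |
| for each $j$ | $\{a_j,b_j\}$ | $U_2-U_1$ |
| for each $j$ | $\{b_j,c_j\}$ | $U_2$ |
| for each relation $\xi_k=p\xi_i$ | $\{a_i,b_k\}$ | $U_2-pU_1$ |
| for each relation $\xi_k=\xi_i+\xi_j$ | $\{a_i,a_j,b_k\}$ | $U_2-U_1$ |
| for each relation $\xi_k=\xi_i\xi_j$ | $\{a_i,b_j,c_j,b_k\}$ | $U_2$ |

For $t\in\{d,d+1\}$ let
$$
\mathcal O_t=\{(S,1):S\cap I_a=\{a_{j(t)}\}\}\cup\{(S,2):S\setminus I_a=\{b_{j(t)}\}\}.
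$$
At a pair $(S,h)\in\mathcal O_t$, the ratio $U_h/U_0$ will display $\rho^t$. Let $K$ be a large integer, fixed in Proposition 2. The list $\mathcal L$ consists of these forms:

* (L1) $2V\pm U_h$, for $V\in\{U_0,U_0+U_1\}$ and $h=0,1,2$;
* (L2) $H_S\pm T$, for every test $(S,T)$;
* (L3) $H_S+U_h$, for $(S,h)\in\mathcal O_d$;
* (L4) $H_S+U_h-8K\psi Y_0$, for $(S,h)\in\mathcal O_{d+1}$;
* (L5) in Plant II only, $\pm Y_i$ for $i\in I$.

**Loop equations.** In both plants,
$$
Y_0=-\sum_{L\in\mathcal L}w_LL,\qquad w_L=w_L'+w_L''. \tag{9}
$$
For $i\in I$,
$$
\text{Plant I: }\ Y_i=q_iV_i,\qquad\qquad \text{Plant II: }\ Y_i=q_i(V_i-X_i)-q_i'X_i. \tag{10}
$$
In Plant I, $X_i$ is another name for $Y_i$. In Plant II, it is an additional control signal. The uncertain parameters are $w_L',w_L'',q_i$ and, in Plant II, $q_i'$. Each ranges independently over $[0,r]$.

**Realization.** Let $l_i=1$ on $I_a$ and $l_i=2$ on $I_b\cup I_c$. Define physical signals by
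$$
u_h=\psi^hU_h\ \ (h=0,1,2),\qquad y_0=\psi^3Y_0,\qquad y_i=\psi^{l_i}Y_i,
$$
and in Plant II also $u_i=\psi^{l_i-1}X_i$. Then (9) and (10) take the form
$$
y_i=\psi\sum_e p_e\zeta_e\qquad(i\in I\cup\{0\}),
$$
where the $p_e$ are the parameters of that equation. Each $\zeta_e$ is a linear combination of the $u$'s and $y$'s with coefficients in $\mathbb Q[\theta,\varphi]$.

Take the $u$'s as inputs and the $y$'s as states. Attach to each of them a sufficiently long chain of states, each equal to $\varphi$ times its predecessor. Every $\zeta_e$ is then a linear combination of states and inputs with coefficients in $\mathbb Q[\theta]$. Add one state $x_e$ for each parameter, and set
$$
\dot x_e=-x_e+\zeta_e,\qquad \dot y_i=-y_i+\sum_e p_ex_e .
$$
Each parameter now occupies its own entry of the state matrix, so the system has the form (2). The matrix $F_0=F_0(\theta)$ is polynomial in $\theta$. It is triangular with diagonal entries $-1$. The matrices $G$ and $\Pi$ and all dimensions are independent of $\theta$. Write $M_{q,w}$ for (3), where $q$ includes $q'$, and write $M_0$ when all parameters vanish.

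**Lemma 4** If a controller stabilizes $F_0$, there is a real rational matrix $Q$, without poles in $\operatorname{Re}s\ge0$, such that
$$
\Delta_{q,w}:=\det M_{q,w}/\det M_0
$$
is the determinant of (9), (10), written as $Y-(\text{right side})=0$ after substituting $u=Qy$. Conversely, every $Q$ with entries in $\mathcal R$ arises from a proper controller that stabilizes $F_0$ and gives every $M_{q,w}$ the identity as leading coefficient.

**Proof.** Write $F=F_0+JP$, where $J$ is the inclusion of the $y$-coordinates and $P$ contains the parameters. Then $\Delta_{q,w}=\det(I-PCM_0^{-1}J)$, with $I$ here the identity matrix. For a vector $y$ put
$$
x=(s+1)CM_0^{-1}Jy,\qquad u=Qy:=-(s+1)AM_0^{-1}Jy .
$$
Then $(sI-F_0)x-Gu=(s+1)Jy$. So the $y$-coordinates of $x$ equal $y$, and all the filter equations hold. Hence $PCM_0^{-1}Jy=\varphi Px$ has entries $\psi\sum p_e\zeta_e$. Passing from $y$ to $Y$ is a diagonal similarity, which preserves the determinant.

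For the converse, let $c(s)$ be a monic stable common denominator of $Q$. Take $C=cI$ and $A=-cQJ^{\mathsf T}$. Then $\det M_0=c^n(s+1)^n$ by triangularity, and the other claims are immediate. ∎

Where $\Delta_{q,0}\ne0$, equations (10) and $u=Qy$ have a unique solution $Z^q=(U,X,Y)$ with $Y_0=1$. Taking a Schur complement gives
$$
\Delta_{q,w}=\Delta_{q,0}\Big(1+\sum_{L\in\mathcal L}w_LL(Z^q)\Big). \tag{11}
$$

**Proposition 1** Let $\nu\in\mathcal S$ and $\theta=1/\nu$. For every positive integer $K$, Plant I is stabilizable for $r=1$, and Plant II is stabilizable for every $r$.

**Proof.** Take the solution given by Lemma 3(i) and a small constant $\rho>0$. They determine $\xi_j\in\mathcal R$ that satisfy (8) and are uniformly $O(\rho)$ on the closed disc. Define $Q$ by
$$
U_0=\frac{\gamma\varphi}{(\varepsilon s+1)^5}Y_0,\qquad U_1=\sum_j\xi_jX_{a_j},\qquad U_2=\sum_j\xi_j(X_{b_j}-X_{c_j}), \tag{12}
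$$
and in Plant II also $X_i=\gamma'(\varepsilon s+1)^{-2}Y_i$. We choose the positive constants in the order $\rho,\gamma,\gamma',\varepsilon$. In the physical signals all these gains lie in $\mathcal R$. For example, $u_0=\gamma\big(\frac{s+1}{\varepsilon s+1}\big)^5y_0$ and $u_i=\gamma'\big(\frac{s+1}{\varepsilon s+1}\big)^2y_i$.

With $w=0$ the loop equations are triangular. In Plant I, $\Delta_{q,0}=1$. In Plant II,
$$
\Delta_{q,0}=\prod_i\Big(1+\frac{\gamma'(q_i+q_i')}{(\varepsilon s+1)^2}\Big),
$$
which has no zero in $\operatorname{Re}s\ge0$. In both cases $X_i=\tilde q_iV_i$, where
$$
\tilde q_i=q_i\quad\text{(Plant I)},\qquad \tilde q_i=\frac{\gamma'q_i}{(\varepsilon s+1)^2+\gamma'(q_i+q_i')}\quad\text{(Plant II)}.
$$
It remains to show that the last factor $\Theta_\varepsilon$ of (11) has no zero in $\operatorname{Re}s\ge0$.

First put $\varepsilon=0$, so that $\tilde q\in[0,1]^I$. The ratios $\hat U_h=U_h/U_0$ are
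$$
\hat U_1=\sum_j\tilde q_{a_j}\xi_j,\qquad \hat U_2=\sum_j\big(\tilde q_{b_j}-(1+\hat U_1)\tilde q_{c_j}\big)\xi_j . \tag{13}
$$
Let $D_S=\sum_i|\tilde q_i-1_S(i)|$, where $1_S$ is the indicator of $S$. Since $H_S=\sum_i|\tilde q_i-1_S(i)|V_i$, we have $H_S/U_0=D_S(1+O(\rho))$.

By (8) and (13), every test $(S,T)$ has $T=0$ at $\tilde q=1_S$. Likewise $\hat U_h=\rho^t$ at $\tilde q=1_S$ if $(S,h)\in\mathcal O_t$. The functions (13) have Lipschitz constant $O(\rho)$ in $\tilde q$. Therefore, throughout the cube,
$$
T/U_0=O(\rho D_S),\qquad \hat U_h=\rho^t+O(\rho D_S),
$$
respectively. For small $\rho$, every form in (L1)–(L3) thus has $\operatorname{Re}(L/U_0)\ge0$, and in (L4) we have $\operatorname{Re}\big((H_S+U_h)/U_0\big)\ge\rho^{d+1}$.

Take $\gamma=8K/\rho^{d+1}$. Since $(s+1)U_0=\gamma$ and $|\varphi|\le1$, every form in (L1)–(L4) satisfies $\operatorname{Re}\big((s+1)L\big)\ge0$. For (L5), $(s+1)Y_i=O(\gamma/\gamma')$. Taking $\gamma'$ large, depending on $r$, we get
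$$
\operatorname{Re}\big((s+1)\Theta_0\big)\ge\tfrac12\qquad(\operatorname{Re}s\ge0)
$$
for all parameter values.

Finally, the ratios $X_i/V_i$ and $Y_i/V_i$ depend on $s$ only through $\varepsilon s$. They are bounded on $\operatorname{Re}s\ge0$, uniformly in $\varepsilon$ and the parameters. Hence $\Theta_\varepsilon-1=O(1/|s+1|)$ uniformly. On bounded subsets of the closed half-plane, $\Theta_\varepsilon\to\Theta_0$ uniformly in $s$ and the parameters. So $\Theta_\varepsilon$ has no zero for small $\varepsilon>0$, and Lemma 4 finishes the proof. ∎

We now show that every stabilizing controller, whatever its structure, yields an approximate solution of $\Phi=0$.

**Proposition 2** There is a $K$, depending only on $\mathcal S$, for which the following holds in both plants. Let $\theta=1/\nu$ and $r=1$. Suppose that a controller stabilizes every vertex, and that $\Delta_{q,w}>0$ at $s=1$ for every vertex. Then $\nu\in\mathcal S$.

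**Proof.** The letter $E$ denotes a bound $\exp(\kappa/(1-|z|))$, where the constant $\kappa$ may increase from one occurrence to the next. All constants are independent of $K$, of $\theta\in[0,1]$ and of the controller.

*Step 1: estimates at the vertices.* For $S\subseteq I$ take $q_i=1_S(i)$, and in Plant II take $q_i'=1-q_i$. Write $Z^S=(U^S,X^S,Y^S)$ for the corresponding solution. It is real and holomorphic in the unit disc. At the vertices each $w_L$ takes the values $0,1,2$. For these weights, (11) shows that $1+\sum w_LL(Z^S)$ has no zeros and is positive at $z=0$.

Let $L_1,L_2$ be the values at $Z^S$ of two different forms of $\mathcal L$. The function
$$
f=\frac{1+2L_1}{2(1+L_1+L_2)}
$$
omits $0$ and $1$, and $0<f(0)<1$. The same is true with $L_1$ replaced by $0$. Lemma 1 gives
$$
|L_1-L_2|\le E\,|1+L_1+L_2|,\qquad |1+L_2(z)|\ge\frac{(1+L_2(0))^{(1-|z|)/4}}{E}. \tag{14}
$$

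In Plant I, $X_i^S=1_S(i)V_i(U^S)$. In Plant II, the two sides differ by $Y_i^S$, which is bounded by applying (14) to (L5). In both cases
$$
|X_i^S-1_S(i)V_i(U^S)|\le E,\qquad |H_S(Z^S)|\le E. \tag{15}
$$
Applying (14) to (L1) and (L2) now gives
$$
|U^S|\le E\,(1+|V(U^S)|)\quad\text{for }V\in\{U_0,U_0+U_1\}, \tag{16}
$$
$$
|T(U^S)|\le E\quad\text{for every test }(S,T). \tag{17}
$$
Since $\psi=1/4$ at $z=0$, positivity for (L4) and (15) give, for large $K$,
$$
U_h^S(0)\ge K\quad\text{for }(S,h)\in\mathcal O_{d+1}. \tag{18}
$$

*Step 2: linear algebra at one point.* Fix $z$ and $t\in\{d,d+1\}$, and suppose that
$$
\Omega:=\min_{(S,h)\in\mathcal O_t}|U_h^S|\ge\exp\Big(\frac{\kappa_0}{1-|z|}\Big). \tag{19}
$$
The constant $\kappa_0$ is chosen large compared with the finitely many constants $\kappa$ in this step. We claim that $U_0^S\ne0$ for every $S$. Moreover, put
$$
\tau=\max_S\frac1{|U_0^S|},\qquad \hat U^S=\frac{(U_1^S,U_2^S)}{U_0^S},\qquad \xi_j=\hat U_1^{\{a_j\}},\qquad \rho=\xi_1,
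$$
and obtain $\chi$ by dividing the remaining initial variables by $\rho$. We claim that
$$
|\xi_j|\le E,\qquad 0<\tau\le\frac{E|\rho|^t}{\Omega},\qquad |\Phi(z,\theta,\chi)|\le\frac{E\tau}{|\rho|^d}, \tag{20}
$$
$$
|\hat U_h^S-\rho^{t'}|\le E\tau\quad\text{for }(S,h)\in\mathcal O_{t'},\ t'\in\{d,d+1\}. \tag{21}
$$

If $S$ occurs in $\mathcal O_t$, then $|U^S|\ge\Omega$, and (16) gives $|U^S|\le E|V(U^S)|$ for both choices of $V$. Let $\tau_0$ be the largest value of $1/|U_0^S|$ over these sets. Then $\tau_0\le E/\Omega$.

All $Z^S$ lie in the graph $W$ of the controller at $z$, a space of dimension $|I|+1$. Write $\hat Z^S=Z^S/U_0^S$, $a=a_{j(t)}$ and $b=b_{j(t)}$. Consider the following $|I|+1$ vectors of $W$:
$$
\hat Z^{\{a\}}+\hat Z^{\{b\}}-\hat Z^{\{a,b\}},\qquad
\hat Z^{\{i,b\}}-\hat Z^{\{b\}}\ \ (i\in I_a),\qquad
\frac{\hat Z^{\{i,a\}}-\hat Z^{\{a\}}}{V_i(\hat Z^{\{i,a\}})}\ \ (i\notin I_a).
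$$
Every set used here occurs in $\mathcal O_t$. So the $(U_1,U_2)$-coordinates of these vectors are bounded by $E$, and their $Y_0$-coordinates by $E\tau_0$. By (15), their $(U_0,X)$-coordinates form a matrix within $E\tau_0\le E/\Omega$ of the identity. Inverting this matrix, we get a basis $e_*,e_i$ of $W$ that is dual to the coordinates $U_0,X_i$ and obeys the same bounds.

For an arbitrary $S$ we therefore have
$$
Z^S=U_0^Se_*+\sum_iX_i^Se_i . \tag{22}
$$
The $Y_0$-coordinate of (22), with (15), gives $1\le E\tau_0(1+|U^S|)$. Thus $|U^S|$ is large enough for (16) to give $|U^S|\le E|U_0^S|$. Consequently $U_0^S\ne0$, $|\hat U^S|\le E$ and $\tau\le E\tau_0$.

Write $\approx$ for equality up to $E\tau$, and let $\pi_*,\pi_i$ be the $(U_1,U_2)$-coordinates of $e_*,e_i$. By (15), (17) and (22),
$$
\hat U^S\approx\pi_*+\sum_{i\in S\setminus I_c}\pi_i+(1+\hat U_1^S)\sum_{i\in S\cap I_c}\pi_i,
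\qquad T(\hat U^S)\approx0\ \text{ for every test }(S,T).
$$
The tests at $\emptyset$ give $\pi_*\approx0$. Those at singletons give $\pi_{a_j}\approx(\xi_j,0)$, and show that $\pi_{b_j}$ and $\pi_{c_j}$ have first coordinates $\approx0$. The tests at $\{a_j,b_j\}$ and $\{b_j,c_j\}$ then give $\pi_{b_j}\approx(0,\xi_j)$ and $\pi_{c_j}\approx(0,-\xi_j)$. Hence (13), with $\tilde q=1_S$, holds for $\hat U^S$ up to $E\tau$.

The remaining tests now say that all relations (8) hold up to $E\tau$. Since $|\xi_j|\le E$, following the fixed computation (8) shows that the homogeneous polynomials $\rho^d\Phi$ are $\approx0$, and that $\xi_{j(t')}\approx\rho^{t'}$. This proves (21).

Choose $(S,h)\in\mathcal O_t$ with $1/|U_0^S|=\tau_0$. Then
$$
\Omega\tau_0\le|\hat U_h^S|\le|\rho|^t+E\tau_0 ,
$$
so $\tau_0\le2|\rho|^t/\Omega$. In particular $\rho\neq0$, and (20) follows.

*Step 3: from the origin to almost the whole disc.* By (18), for large $K$, Step 2 applies at $z=0$ with $t=d+1$ and $\Omega\ge K$. Define $\delta$ by
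$$
\delta^{-3}=\log\big(K/|\rho(0)|\big).
$$
Since $0<|\rho(0)|=O(1)$, the number $\delta$ tends to $0$ as $K\to\infty$, uniformly in $\theta$ and the controller. The remaining estimates hold for all sufficiently small $\delta$.

By (20), $\tau(0)=O\big(|\rho(0)|^d\exp(-\delta^{-3})\big)$. For $(S,h)\in\mathcal O_d$, (21) gives $|U_h^S(0)|\ge|\rho(0)|^d/\tau(0)-O(1)$. With (15), the form $L=H_S+U_h$, evaluated at $Z^S$, therefore satisfies
$$
1+L(0)=|1+L(0)|\ge\exp(\delta^{-3}/2).
$$
On $|z|<1-\delta$ we have $E\le\exp(\kappa/\delta)$. The second inequality of (14), with (15), now gives $|U_h^S(z)|\ge\exp(\delta^{-2}/10)$ there.

So Step 2 applies on this whole disc, with $t=d$ and $\Omega\ge\exp(\delta^{-2}/10)$. The function $\rho$ has no zeros there, the vector $\chi$ is real and holomorphic, and (20) gives
$$
|\Phi(z,\theta,\chi(z))|\le E/\Omega\le e^{-1/\delta}.
$$
On $|z|\le3/4$, the function $\rho$ is zero-free and $O(1)$, and $|\rho(0)|\ge\exp(-\delta^{-3})$. Harnack's inequality gives $|\rho|\ge\exp(-O(\delta^{-3}))$ on $|z|\le1/2$. Hence $|\chi|\le\exp(\delta^{-4})$ there.

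Thus $\chi$ is a $\delta$-solution. Fix $K$ so large that all these estimates hold and $\delta\le\delta_0$. Lemma 3(ii) gives $\nu\in\mathcal S$. ∎

The two propositions yield the main results.

**Theorem 1** For every recursively enumerable set $\mathcal S$ of positive integers there are an $n\times n$ matrix $F_0(\theta)$ over $\mathbb Q[\theta]$, a $0$–$1$ matrix $\Pi$ and a rational $n\times3$ matrix $G$ with the following property. For every positive integer $\nu$, and the family (2) with $F_0=F_0(1/\nu)$ and $r=1$, these statements are equivalent:

(a) $\nu\in\mathcal S$;

(b) one proper controller stabilizes the whole family;

(c) one proper controller stabilizes all vertices;

(d) one controller, proper or not, stabilizes the whole family.

**Proof.** Use Plant I. Proposition 1 shows that (a) implies (b), and (b) implies both (c) and (d).

Under (c), every $\det M=\det(sI-F+GAC^{-1})\det C$ has the same leading coefficient as $\det C$. At $s=1$ a real stable polynomial has the sign of its leading coefficient, so $\Delta_{q,w}>0$ there at all vertices. Under (d), the value of $\Delta_{q,w}$ at $s=1$ is real, continuous and nonzero on the box, and it equals $1$ at the origin. So it is again positive. In either case Proposition 2 gives (a). ∎

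**Theorem 2** For every recursively enumerable set $\mathcal S$ of positive integers there are $F_0(\theta),\Pi,G$ of the same kind, with a number of inputs depending only on $\mathcal S$, such that the optimal margin for $F_0=F_0(1/\nu)$ satisfies
$$
r^*=\infty\ \text{ if }\nu\in\mathcal S,\qquad\qquad 0<r^*\le1\ \text{ if }\nu\notin\mathcal S .
$$

**Proof.** Use Plant II. The first case is Proposition 1. In the second, the sign argument above and Proposition 2 show that the family with $r=1$ is not stabilizable. The margin is positive because $F_0$ is Hurwitz. ∎

**Corollary 1** There is a fixed $n$ such that the following hold for rational interval systems with $n$ states and three inputs.

(i) Stabilizability by linear time-invariant dynamic state feedback is undecidable. It is many-one equivalent to the halting problem.

(ii) No computable function of the data bounds the least order of a stabilizing controller, when one exists.

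(iii) No algorithmically checkable system of finite certificates proves unstabilizability for exactly the unstabilizable families.

**Proof.** Apply Theorem 1 to the halting set. For a given order, the existence of a stabilizing controller is a first-order sentence over the reals, by the Routh–Hurwitz criterion. It is therefore decidable [12], and the stabilizable families are recursively enumerable. This proves (i). A bound as in (ii), or certificates as in (iii), would turn this enumeration into a decision procedure. ∎

**Remark 1** Pad $G$ with zero columns, and put $\mathcal B=[G\ \ 0]$ and $\mathcal D=sI-F$. Theorem 1 shows that the existence of $A(s),C(s)$ making the square family (1) stable is undecidable, with $\mathcal B$ constant and $\mathcal D$ monic of degree one. By Lemma 4, this remains true if $\mathcal M$ is required to have a nonsingular leading coefficient, as in Assumption A of [5], with its degree left free.

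**Remark 2** By (c), simultaneous stabilization of a fixed finite number of plants is undecidable, even when the whole state is measured and the plants share an input matrix with three columns.

**Remark 3** Infinite margins are not essential in Theorem 2. Append a decoupled state $\dot x_*=(-\Gamma+p)x_*$ with $p\in[0,r]$, where $\Gamma>1$ is any rational number. The margin is then either $\Gamma$ or at most $1$. So no algorithm approximates $r^*$ within a constant factor, even on families whose margin is finite and positive.

## 4 Illustrative Example

We show how Plant I enforces the relation $\xi_3=\xi_1\xi_2$. Use the controller (12) with constant $\xi_j$, with $\gamma>0$, and with the limiting value $\varepsilon=0$.

The test for this relation has $S=\{a_1,b_2,c_2,b_3\}$. At $q=1_S$ we have $H_S=0$, and (13) gives
$$
\hat U_2=\xi_2+\xi_3-(1+\xi_1)\xi_2=\xi_3-\xi_1\xi_2 .
$$
The product appears because the signal passes through the controller twice. No parameter of the plant is repeated.

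Give weight $w\in[0,2]$ to one of the forms $H_S\pm U_2$, and weight zero to all other forms. By (11), the relevant closed-loop factor is
$$
s+1\pm w\gamma(\xi_3-\xi_1\xi_2).
$$
It is stable for all these $w$ and both signs exactly when $|\xi_3-\xi_1\xi_2|<1/(2\gamma)$.

The controller cannot relax this constraint by choosing a small gain. Suppose $\xi_{j(d+1)}=\sigma>0$. A form of type (L4), at its own vertex, gives the factor
$$
s^2+(2+w\gamma\sigma)s+1+w(\gamma\sigma-8K).
$$
This is stable for all $w\in[0,2]$ exactly when $\gamma\sigma>8K-\frac12$. Together the two conditions imply
$$
|\xi_3-\xi_1\xi_2|<\frac{\sigma}{16K-1}.
$$

When the relation holds exactly and the $\xi_j$ are small, moving $q$ away from $1_S$ adds about $w\gamma D_S$ to the constant term of the first factor. The test then causes no instability elsewhere in the box.

## 5 Discussions

The criteria of [3, 4, 5] reduce the verification of a given controller to a small part of the uncertainty set. Theorem 1 shows that such reductions cannot lead to a terminating design procedure. In our families the vertices already determine whether a controller exists, and the question is still undecidable. The difficulty lies in the unbounded controller order.

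The theorem also limits extensions of the rank-one theory of [6]. A sequence of increasingly strong sufficient conditions can find a controller whenever one exists. By Corollary 1(iii), no effective family of dual certificates can detect every case in which none exists.

The results have several restrictions. The state dimension is fixed but large, and we have not estimated it. Most entries of $F$ are known exactly, and the proof uses this. We leave open the cases of one or two inputs, families in which every entry has positive width, and the margin obtained by stretching the intervals about their midpoints.

Linearity and time invariance of the controller are also used throughout. In discrete time, by comparison, nonlinear dynamic state feedback stabilizes every compact set of stabilizable systems [21].

## 6 Conclusions

For continuous-time systems with an interval state matrix, three inputs and full state measurement, the existence of a robustly stabilizing linear time-invariant controller is equivalent to the halting problem. With more inputs, the optimal one-sided margin cannot be approximated. The family (1) thus has a decidable analysis problem and an undecidable synthesis problem.
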